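# Serve or Settle: Lost Riders & Mixing Times for Local Dispatch in Rideshare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rideshare platform wants to serve nearly every rider and to reach its steady state quickly. We show that these goals conflict when dispatching is local. We use the Markov chain model of Curry et al., with uniform requests on a two-dimensional torus of $n$ locations. A policy is *local* if pickup and drop-off are decided separately, each from the driver counts within a bounded distance. For small $\varepsilon\ge n^{-1/11}$, every local policy that loses at most an $\varepsilon$ fraction of requests in steady state has mixing time $\tilde\Omega(n\varepsilon^{-2/3})$, whatever the fleet size and capacity. For a suitable fleet size and capacity, we construct a local policy that attains this bound up to polylogarithmic factors in $n$. In comparison, the non-adaptive policy of Curry et al. needs $\tilde\Omega(n\varepsilon^{-2})$ rounds. A centralized policy with $\Theta(\log^2 n)$ drivers per location loses a polynomially small fraction and mixes in $O(n\log^3 n)$ rounds.

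## 1 Introduction

Every ride moves a driver, so each dispatching decision changes the supply available to later riders. Policies are usually compared by their revenue in the steady state of this process. The comparison is informative only if the steady state is reached in reasonable time.

Curry, Dickerson, Sankararaman, Srinivasan, Wan and Xu [7] model the process as a Markov chain on a grid and ask which policies are *effective* and which are *stable*. They prove geometric convergence for two families of policies. Their explicit bounds concern one non-adaptive policy, under uniform requests and with at most two drivers per location. That policy then loses a constant fraction of the riders.

In this paper, we ask how fast convergence can be for a policy that loses few riders.

**Our contributions.** Consider uniform requests on a torus of $n$ locations and a small target loss $\varepsilon\ge n^{-1/11}$. Up to polylogarithmic factors in $n$, we prove the following.

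| Policies | Mixing time at loss at most $\varepsilon$ | Result |
|---|---|---|
| The non-adaptive policy of [7] | at least $n\varepsilon^{-2}$ | Theorem 2 |
| Local policies (Definition 1) | at least $n\varepsilon^{-2/3}$, and this is attained | Theorems 1 and 3 |
| Centralized policies | $n$ is attained | Theorem 4 |

The lower bounds hold for every fleet size and capacity, while the constructions choose both. The middle row is our main result. It covers the three dispatching rules NAdap, Rand and Greedy of [7], and it assumes no monotonicity, reversibility or translation invariance.

Here is a heuristic for the exponent. In $nT$ rounds, local information travels a distance of order $T$. A square of that size sees about $T^3$ requests, which leave a random surplus or deficit of about $T^{3/2}$ drivers. The square has no time to find another square with the opposite imbalance. To forget the imbalance it must reject about $T^{3/2}$ requests, which is a fraction $T^{-3/2}$.

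The main obstacle to a proof is that trips are long, so the chain has no finite speed of propagation. We show that the long-range interaction carries too little information to help.

## 2 Preliminaries

**A Markov chain model of rideshare.** The locations form the torus $\mathcal U=(\mathbb Z/L\mathbb Z)^2$, with $L\ge3$ and $n=L^2$. Let $\overline{\mathcal N}(u)$ consist of $u$ and its four neighbors. We write $|u-v|$ for the $\ell_\infty$ distance and $\mathbf 1_u$ for the unit vector at $u$. With $m$ drivers and capacity $c$, the state space is
$$\Omega=\Big\{x\in\{0,\dots,c\}^{\mathcal U}:\ \sum_u x_u=m\Big\}.$$

In each round a request $(o,v)$ arrives, with independent uniform origin $o$ and destination $v$. A *policy* $\sigma$ sees the state and the request. Possibly at random, it either rejects the request or selects a location $w\in\overline{\mathcal N}(o)$. If it selects $w$, and $x_w\ge1$ and $x_v<c$, the request is *served* and the state becomes $x-\mathbf 1_w+\mathbf 1_v$. In all other cases the request is *lost*.

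**Definition 1 (Local policy).** An *$R$-local* policy consists of two rules at each location.

- The *pickup rule* at $o$ reads the counts within distance $R$ of $o$ and a fresh random seed. It either declines or names a nonempty location in $\overline{\mathcal N}(o)$.
- The *drop-off rule* at $v$ reads the counts within distance $R$ of $v$ and an independent fresh seed. It either agrees or declines, and it declines if $x_v=c$.

The request $(o,v)$ is served, from the named location, exactly when neither rule declines. The rules may vary with the location and may depend on $n$, $m$ and $c$.

The policy $\mathrm{NAdap}(\alpha)$ of [7] probes the origin with probability $\alpha$ and each neighbor with probability $(1-\alpha)/4$. The policy Rand tries the origin and then its neighbors in a given order, and Greedy prefers locations with more drivers. All three are $1$-local.

**Mixing time.** We consider policies whose chain has a limiting distribution $\pi$. Let $d(t)$ be the largest total variation distance from $\pi$ after $t$ rounds, over all initial states. Put $\tau(\sigma)=\min\{t:d(t)\le1/4\}$.

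**Objective function.** Let $\mathrm{loss}(\sigma)$ be the probability that a request is lost when the state has law $\pi$. With unit profits, both objectives of [7] converge to $1-\mathrm{loss}(\sigma)$.

Appendix A lists the standard tools that we use.

## 3 Assumptions & Related Work

**Model assumptions.** As in [7], the fleet is fixed, trips are instantaneous, and every location has four neighbors. Uniform requests are the setting of the explicit bounds there. They make every location a hot spot, so slow mixing cannot be blamed on a bottleneck in the demand.

Three further points fix the scope of our results. First, neither rule in Definition 1 is told the other endpoint of the trip. Second, our constructions use $m=cn/2$ and a growing capacity, whereas [7] has a constant capacity in mind. Third, our lower bounds concern the distribution of drivers. The revenue for a particular profit vector may settle sooner.

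**Related work.** For NAdap under uniform requests, [7] proves $\tau=O(n^2\log(2m))$ when $c\le2$. It also gives an example with $c=1$ whose revenue converges on the time scale $n$.

When $c=m$, the loss of NAdap is $\varepsilon=(n-1)/(m+n-1)$ [7, Theorem 2], and its chain is the constant-rate zero-range process on the complete graph. By Morris [15], its relaxation time is $\Theta(n(1+m/n)^2)=\Theta(n\varepsilon^{-2})$ rounds. Hermon and Salez [10] extend this estimate to all doubly stochastic routing matrices. Thus the exponent in our Theorem 2 was known for NAdap with $c=m$.

State-dependent dispatching can lose far fewer riders. Banerjee, Kanoria and Qian [2] obtain loss exponentially small in the fleet size, on a fixed network satisfying a resource pooling condition. Kanoria [11] gives a centralized policy with nearly optimal pickup distance under uniform arrivals. We know of no earlier lower bound on mixing time in terms of loss for general local policies.

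**Comparison with the closest work.** Okechukwu [16] proves lower bounds on the load gap in graphical balanced allocation for monotone rules that read only the two endpoint loads, by limiting the spread of influence. A smoothed threshold rule nearly matches that bound on the cycle. Bansal and Feldheim [3] show that global information does much better. Bamieh, Jovanović, Mitra and Patterson [1] prove limits on local linear feedback in lattices under a constraint on control effort.

We share with these works the idea that local rules cannot cheaply correct long-wave fluctuations. Our quantity is the mixing time, our rules need be neither monotone nor linear, and our chain has long-range interactions.

Several techniques are borrowed. The path count in Lemma 2 is the usual finite-speed argument for interacting particle systems [14]. Subtracting a linear process driven by the same noise, in Section 4.3, is familiar from stochastic PDE [8]. Theorem 4 uses path coupling [4], and it routes drivers by solving a Poisson equation, as is done in random matching [5].

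## 4 Dispatching Policies

We begin with the lower bound for local policies.

**Theorem 1 (Main lower bound).** *For every $R\ge1$ there are $\varepsilon_0,C>0$ with the following property. Let $n^{-1/11}\le\varepsilon\le\varepsilon_0$, and let $m$ and $c$ be arbitrary. Under uniform requests, every $R$-local policy $\sigma$ with $\mathrm{loss}(\sigma)\le\varepsilon$ satisfies*
$$\tau(\sigma)\ \ge\ \frac{n\,\varepsilon^{-2/3}}{C\ln^{4/3}(1/\varepsilon)}.$$

The convergence results of [7] rest on bounds of the form $d(t)\le C'\beta^t$. For a policy as in Theorem 1, any such bound with $C'$ polynomial in $n$ must have $1-\beta=\tilde O(\varepsilon^{2/3}/n)$.

### 4.1 Proof of Theorem 1

In this subsection requests arrive as a Poisson process of rate $n$. Each location is then an origin at rate $1$ and a destination at rate $1$. This changes neither $\pi$ nor the loss. Let $X_t$ be the state at time $t$. Throughout, $T$ is a sufficiently large integer, and constants may depend on $R$ only.

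Suppose that
$$\tau(\sigma)\le \frac{nT}{20\ln T}.\tag{1}$$
At least $nT/2$ requests arrive by time $T$, except with probability $e^{-nT/8}$. Since $d(k\tau)\le2^{-k}$,
$$\|\Pr\nolimits_x[X_T\in\cdot\,]-\pi\|_{TV}\le 2^{-\lfloor10\ln T\rfloor}+e^{-nT/8}\le T^{-6}\qquad\text{for all }x\in\Omega.\tag{2}$$

Start from $X_0\sim\pi$ and run until time $2T$. Let $S(z)$ be the number of requests with destination $z$ during the *first half* $[0,T]$, minus $T$. These are independent centered Poisson variables, so
$$\mathbb E\exp\Big(\sum_z\theta_zS(z)\Big)\le\exp\Big(T\sum_z\theta_z^2\Big)\qquad\text{if all }|\theta_z|\le1.\tag{3}$$
Given a kernel $K:\mathcal U\to[0,1]$, define
$$\Psi(u)=\sum_zK(u-z)S(z),\qquad F=\sum_{\text{served}}\big(\Psi(o)-\Psi(w)\big).$$
Sums over requests cover all of $[0,2T]$. In them, $o$, $v$ and $w$ denote the origin, the destination and the location of the dispatched driver.

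The first lemma says that the noise $S$ can be forgotten only through lost requests or through pickups from neighbors.

**Lemma 1.** *Suppose that $K(0)=1$, that $K$ is supported on at most $n/4$ points, and that $\|K\|_2=O(T)$. Every policy satisfying (1), local or not, has*
$$\frac12\ \le\ 16\,\mathrm{loss}(\sigma)\,\|K\|_2\sqrt{T\ln T}+\frac{|\mathbb EF|}{nT}.$$

*Proof.* A served request changes $\langle\Psi,X\rangle$ by $\Psi(v)-\Psi(w)$. Hence
$$\langle\Psi,X_{2T}-X_0\rangle=\sum_{\text{all}}\big(\Psi(v)-\Psi(o)\big)-\sum_{\text{lost}}\big(\Psi(v)-\Psi(o)\big)+F.\tag{4}$$
We take expectations term by term. By (3), $\|\Psi(u)\|_{L^4}=O(T^{3/2})$.

*The left side.* The count at $u$ changes at rate at most $6$. So from any state $x$, with probability at least $3/4$, $X_T(u)$ lies within $24T$ of $x_u$. By (2), the stationary law of this count gives that interval mass greater than $1/2$. Any two such intervals therefore meet, and $x_u$ varies by at most $48T$ over $\Omega$.

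Using (2) again, $\mathbb E_xX_T(u)$ is within $48T^{-5}$ of the stationary mean for every $x$. The field $\Psi$ is centered, independent of $X_0$, and determined by time $T$. The Markov property at time $T$ gives
$$|\mathbb E\langle\Psi,X_{2T}-X_0\rangle|=O(nT^{3/2}T^{-5}).$$

*All requests.* Inserting a request $(o,v)$ before time $T$ raises $\Psi(v)-\Psi(o)$ by $1-K(o-v)$. Inserting it later has no effect. By the Mecke identity, the first sum in (4) has mean
$$nT\Big(1-\frac1n\sum_zK(z)\Big)\ge\frac34nT.$$

*Lost requests.* Put $\Lambda=4\|K\|_2\sqrt{T\ln T}$. By (3), $\Pr[|\Psi(u)|>\Lambda]\le2T^{-4}$. Let $N_u$ count the occurrences of $u$ as an endpoint during $[0,2T]$, so that $\|N_u\|_{L^4}=O(T)$. The expected number of lost requests is $2nT\,\mathrm{loss}(\sigma)$. By Hölder's inequality, the second sum in (4) has expected absolute value at most
$$4\Lambda nT\,\mathrm{loss}(\sigma)+\sum_u\mathbb E\big[N_u|\Psi(u)|\,;\,|\Psi(u)|>\Lambda\big]\le4\Lambda nT\,\mathrm{loss}(\sigma)+O(n\sqrt T).$$

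Substitute the three estimates in (4) and divide by $nT$. ∎

We now choose a kernel that is constant on the region a local rule can learn about. Set
$$C_R=30(R+1)(2R+3)^2,\qquad \ell=C_RT,\qquad K(z)=\min\{1,(2-|z|/\ell)_+\}.\tag{5}$$

**Lemma 2.** *If $\sigma$ is $R$-local and $n\ge T^{16}$, then the kernel (5) gives $|\mathbb EF|=O(n\sqrt T\ln T)$.*

*Proof.* Fix one of the four directions $\vec e$. Let $J_u$ count the requests with origin $u$ that are served from $u+\vec e$, and put $\nabla_u=\Psi(u)-\Psi(u+\vec e)$. Then $F$ is the sum of $\sum_uJ_u\nabla_u$ over the four directions.

The variable $\nabla_u$ is a linear combination of the $S(z)$ in the annulus $\ell\le|z-u|\le2\ell$. Its coefficients are at most $1/\ell$ in absolute value, and their squares sum to at most $25$. In particular, $\|\nabla_u\|_{L^4}=O(\sqrt T)$.

Let $\mathcal C$ be any translate of $\{5\ell(i,j):0\le i,j<T^4\}$. This set fits in the torus because $L\ge T^8$. By averaging over translates, it suffices to prove
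$$\Big|\mathbb E\sum_{u\in\mathcal C}J_u\nabla_u\Big|=O(T^8\sqrt T\ln T).\tag{6}$$
The boxes of radius $2\ell$ around the points of $\mathcal C$ are disjoint, and their union $V$ has $|V|/n=O(T^{-6})$. For $u\in\mathcal C$, call $\Gamma_u=\{z:|z-u|<\ell\}$ the *core* of $u$. Call a request *external* if one endpoint is in a core and the other is outside $V$.

*Step 1: the outside acts through two numbers.* Let $a(x)$ be the probability that the pickup rule at a uniform location outside $V$ does not decline in state $x$. Define $b(x)$ likewise for the drop-off rule. One request changes at most two counts, so it changes $a$ and $b$ by $O(1/n)$.

Generate each external request as follows. First draw its time $t$, its core endpoint, the role and seed of that endpoint, and an independent uniform *mark* $\zeta\in[0,1]$. If the core endpoint is the origin, declare that the outer endpoint agrees exactly when $\zeta\le b(X_{t-})$. If it is the destination, use $a(X_{t-})$ instead. Then draw the outer endpoint and its seed from their conditional law given this verdict. The resulting process has the correct law.

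Let $\mathcal G$ be the $\sigma$-field generated by $X_0$ and by the times, core endpoints, roles, core seeds and marks of all external requests. A request with destination in one of the annuli is not external. Hence the variables $S(z)$ in the annuli are jointly independent of $\mathcal G$.

*Step 2: shadow processes.* Put $\delta=T^{-5}$. A *schedule* $\omega$ is a pair of functions from $(0,2T]$ to $\{0,\delta,2\delta,\dots,1\}$ that are constant on each interval $(i\delta,(i+1)\delta]$. There are $\exp(O(T^6\ln T))$ schedules.

For each schedule $\omega$ and each $u\in\mathcal C$, define a shadow configuration in $\{0,\dots,c\}^{\mathcal U}$. It starts at $X_0$ and reacts only to external requests with an endpoint in $\Gamma_u$. At such a request it does the following.

- It evaluates the rule at the core endpoint on its own counts, with the given seed. Rules decline on count patterns that do not occur in $\Omega$.
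- It obtains the outer verdict from the mark, with the two functions of $\omega$ in place of $a(X_{t-})$ and $b(X_{t-})$.
- If neither end declines, it removes or adds the driver at the core end of the trip only.

Let $J_u^\omega$ be the shadow's version of $J_u$, capped at $4T$. For each fixed $\omega$, it is $\mathcal G$-measurable.

*Step 3: one schedule tracks the true process.* Let $\hat\omega$ be the random schedule whose values on $(i\delta,(i+1)\delta]$ are $a(X_{i\delta})$ and $b(X_{i\delta})$, rounded down. At each time $t$, these differ from $a(X_{t-})$ and $b(X_{t-})$ by $O(\delta)$ in expectation. Fix $u\in\mathcal C$, put $j=\lfloor(\ell-1)/(R+1)\rfloor$, and consider four events on $[0,2T]$.

1. Some request has one endpoint in $\Gamma_u$ and the other in $V$. This has probability $O(T^3|V|/n)=O(T^{-3})$.
2. Some external request at $\Gamma_u$ gets different outer verdicts in the true process and under $\hat\omega$. Both thresholds are determined by the past and the mark is fresh, so this has probability $O(T^3\delta)=O(T^{-2})$.
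3. More than $4T$ requests have origin $u$. This has probability $e^{-\Omega(T)}$.
4. There are $j+1$ external requests, in decreasing order of time, whose core endpoints satisfy $z_0=u$ and $|z_{i+1}-z_i|\le R+1$. The expected number of such sequences is at most $(2R+3)^{2j}(4T)^{j+1}/(j+1)!$. This is at most $e^{-T}$, because $j+1\ge30(2R+3)^2T$.

We claim that $J_u=J_u^{\hat\omega}$ if none of these events occurs. Without events 1 and 2, a disagreement between the true and shadow counts at a site $z$ with $|z-u|\le\ell-2$ can first appear in only one way. It must be created by an external request whose core endpoint is within distance $1$ of $z$ and within distance $R$ of an existing disagreement.

If $J_u\ne J_u^{\hat\omega}$ and event 3 also fails, then some request with origin $u$ sees a disagreement within distance $R$. Trace that disagreement backwards in time. Each step moves the core endpoint by at most $R+1$, and $j(R+1)\le\ell-1$, so the trace continues for at least $j$ steps. This is event 4, and the claim follows.

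Thus $\Pr[J_u\ne J_u^{\hat\omega}]=O(T^{-2})$. Since $|J_u-J_u^{\hat\omega}|\le N_u$, Hölder's inequality gives
$$\mathbb E\big|(J_u-J_u^{\hat\omega})\nabla_u\big|=O(T^{-1}\cdot T\cdot\sqrt T)=O(\sqrt T).\tag{7}$$

*Step 4: no schedule correlates with many annuli.* Put $\xi_\omega=\sum_{u\in\mathcal C}J_u^\omega\nabla_u$. Given $\mathcal G$, this is a fixed linear combination of the $S(z)$ in the annuli. Its coefficients are at most $4T/\ell\le1$ in absolute value, and their squares sum to at most $400T^{10}$. With $\eta=T^{-5/2}$, inequality (3) gives $\mathbb Ee^{\pm\eta\xi_\omega}\le e^{400T^6}$. Therefore
$$\mathbb E|\xi_{\hat\omega}|\le\mathbb E\max_\omega|\xi_\omega|\le\frac1\eta\ln\sum_\omega\mathbb E\big[e^{\eta\xi_\omega}+e^{-\eta\xi_\omega}\big]=O(T^{17/2}\ln T).$$
Together with (7), summed over the $T^8$ points of $\mathcal C$, this proves (6). ∎

*Proof of Theorem 1.* Take $T=\lfloor c_0\,\varepsilon^{-2/3}\ln^{-1/3}(1/\varepsilon)\rfloor$, where $64C_Rc_0^{3/2}=1/4$. Then $T$ is large if $\varepsilon_0$ is small, and $T^{16}\le\varepsilon^{-11}\le n$. The kernel (5) is supported on at most $16\ell^2\le n/4$ points and has $\|K\|_2\le4C_RT$. If (1) held, Lemmas 1 and 2 would give
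$$\frac12\le64C_R\,\varepsilon\,T^{3/2}\sqrt{\ln T}+O(T^{-1/2}\ln T)\le\frac14+O(T^{-1/2}\ln T),$$
which is false for large $T$. Hence $\tau(\sigma)>nT/(20\ln T)$. ∎

### 4.2 A Special Case: No Pooling Between Locations

**Theorem 2.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds for all $n,m,c$ under uniform requests. Let $\sigma$ be $\mathrm{NAdap}(\alpha)$, or any policy that dispatches only from the origin itself. If $0<\varepsilon\le\varepsilon_0$ and $\mathrm{loss}(\sigma)\le\varepsilon$, then*
$$\tau(\sigma)\ge\frac{n\,\varepsilon^{-2}}{C\ln^2(1/\varepsilon)}.$$

*Proof.* The location probed by $\mathrm{NAdap}(\alpha)$ is uniform and independent of the destination. So this policy has the same chain and the same loss as $\mathrm{NAdap}(1)$, which dispatches only from the origin. For any policy of the latter kind, $F=0$.

Apply Lemma 1 with $K=\mathbf 1_0$ and $T=\lfloor10^{-4}\varepsilon^{-2}/\ln(1/\varepsilon)\rfloor$. Since $16\varepsilon\sqrt{T\ln T}<1/2$, condition (1) must fail. ∎

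### 4.3 A Matching Upper Bound

**Theorem 3 (The exponent $2/3$ is attained).** *Let $n$ be sufficiently large and $n^{-3/4}\le\varepsilon\le1$. There are a capacity $c=O(\varepsilon^{-2/3}\ln^4n)$ and a $1$-local policy $\sigma$ such that, with $m=cn/2$ drivers and uniform requests,*
$$\mathrm{loss}(\sigma)\le\varepsilon\qquad\text{and}\qquad\tau(\sigma)=O(n\,\varepsilon^{-2/3}\ln^5n).$$

The policy uses its choice of driver to carry surpluses and deficits along a drainage network. They cross a wide *plain*, are smoothed in time by a *dam*, and mostly cancel in a narrow *river*. In typical states, only requests that start or end in a river can be rejected.

We return to discrete rounds. Vectors are rows, and constants are absolute.

**The network.** Let $\ell=\max\{9,\lceil\varepsilon^{-2/3}\rceil\}$, so that $\ell\le L$. For a large constant $C_1$, set
$$B=\lceil C_1\ln^4n\rceil,\quad q=\frac1{100B},\quad \rho=24000\,\ell B,\quad\kappa=\frac1\rho,\quad c=2\rho,\quad m=\rho n.$$
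Divide the columns into strips whose widths lie in $[\ell,2\ell)$. In each strip, the easternmost $\lceil\sqrt\ell\rceil$ columns are the river. The column just west of them is the dam, and the remaining columns are the plain.

Let $Q$ be the generator of the following walk.

- In a plain, it steps east at rate $q$ and north at rate $q$.
- In a dam, it steps east at rate $q/\ell$.
- In a river, it steps north, east and west, each at rate $q$. Steps that would leave the river are suppressed.

Put $\kappa_u=\kappa$ on rivers and $\kappa_u=0$ elsewhere, and let $A=Q-\mathrm{diag}(\kappa_u)$. Put $B_u=\ell B$ on dams and $B_u=B$ elsewhere. Then $Q(u,w)B_u\le1/100$ for $w\ne u$. Finally, put $H_u=\rho-B_u$, $s_u=1-\kappa_uB$ and $\bar s=\frac1n\sum_us_u$.

**The policy.** Write a state as $y_u=x_u-\rho$. The *window* is the set of real vectors $y$ with $|y_u|\le B_u$ for all $u$. Let $\tilde y_u$ be $y_u$ clipped to $[-B_u,B_u]$.

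- The pickup rule at $o$ proposes each neighbor $u$ with probability $\frac18+Q(u,o)\tilde y_u$. It declines with probability $\kappa_o(B-\tilde y_o)$, and otherwise proposes $o$. It names a proposed location $w$ with probability $\psi_w=\min\{1,x_w/H_w\}$, and declines otherwise.
- The drop-off rule at $v$ agrees with probability $s_v\gamma_v$, where $\gamma_v=\min\{1,(c-x_v)/H_v\}$.

This is a $1$-local policy. Summing over origins, location $w$ is proposed with probability $\lambda_w/n$, where
$$\lambda=s-\tilde yA,\qquad 0.9\le\lambda_w\le1.1,\qquad0.99\le s_w\le1.$$
The expected change of state in one round is therefore
$$f(y)=\frac1{n^2}\sum_{w,v}\lambda_w\psi_w\,s_v\gamma_v\,(\mathbf 1_v-\mathbf 1_w).$$
In the window, $\psi=\gamma=1$ and $\sum_w\lambda_w=n\bar s+\sum_u\kappa_uy_u$. Hence for every $y$ in the window,
$$y+f(y)=yG,\qquad\text{where}\quad G(u,v)=P(u,v)+\frac{\kappa_us_v}{n^2},\quad P=I+\frac{\bar s}nA.\tag{8}$$
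The matrix $G$ is stochastic. From $u$, it makes a *step* to a neighbor $w$ with probability $\bar sQ(u,w)/n$, and a *jump* to $v$ with probability $\kappa_us_v/n^2$.

**Contraction.** Let $\mathrm{hit}(u)$ be the expected time for the $Q$-walk from $u$ to reach a river. It is at most $3\ell/q=\rho/80$. Define
$$h_u=1+2\kappa\,\mathrm{hit}(u),\qquad\|y\|_h=\sum_uh_u|y_u|.$$
Then $1\le h_u\le1+\frac1{40}$. Moreover, $Qh$ equals $0$ on rivers and $-2\kappa$ elsewhere.

**Lemma 3.** *Let $\beta=1-\kappa/(5n)$.*

*(a) If $y$ is any state and $z$ is a vector in the window with $\sum_uz_u=0$, then $\|y+f(y)-zG\|_h\le\beta\|y-z\|_h$.*

*(b) If the states $y,y'$ lie in the window, then their successors $Y,Y'$ can be coupled so that $\mathbb E\|Y-Y'\|_h\le\beta\|y-y'\|_h$.*

*Proof.* (a) Split $y-z=D+D'$, where $D=\tilde y-z$ and $D'=y-\tilde y$. These two vectors never have opposite signs at a location. We have $1-\psi_w=(D'_w)_-/H_w$ and $1-\gamma_v=(D'_v)_+/H_v$. Also,
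$$1-\psi_w\gamma_v=(1-\psi_w)\frac{1+\gamma_v}2+(1-\gamma_v)\frac{1+\psi_w}2 .$$
Substituting in $f$ and using $\rho/2\le H_u\le\rho$, we get
$$f(y)=f(\tilde y)+\sum_{u,v}D'_u\,r(u,v)(\mathbf 1_v-\mathbf 1_u)$$
for some numbers $r(u,v)\in[\frac{\kappa}{3n^2},\frac{3\kappa}{n^2}]$. By (8), $y+f(y)-zG=DG+D'G'$, where $G'$ jumps from $u$ to $v$ with probability $r(u,v)$ and otherwise stays put.

Let $k=\|y-z\|_1/2$, which is the total mass of each sign. Let $k_0$ be the sum of $|D_u|$ outside the rivers. All the remaining mass jumps to every $v$ with probability in $[\frac{\kappa}{3n^2},\frac{3\kappa}{n^2}]$, and there is at least $k-k_0$ of it of each sign.

Transport the two signs separately, and then cancel them.

- Steps change the total $h$-weight by $-2\bar s\kappa k_0/n$.
- Jumps raise it by at most $2k\cdot\frac{3\kappa}n\cdot\frac1{40}$.
- Each location receives at least $\kappa(k-k_0)/(3n^2)$ of each sign. Cancellation therefore removes weight at least $2\kappa(k-k_0)/(3n)$.

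The net change is at most
$$\frac\kappa n\Big(-1.98k_0+0.15k-\frac23(k-k_0)\Big)\le-\frac{\kappa k}{2n}.$$
Since $\|y-z\|_h\le2.05k$, part (a) follows.

(b) Put $D=y-y'$ and $k=\|D\|_1/2$, and define $k_0$ as before. Use the same destination and the same drop-off verdict in both chains. Couple the pair of pickup outcomes as follows.

- If $D_u>0$ and $w$ is a neighbor of $u$, give the pair $(u,w)$ probability $Q(u,w)D_u/n$. If $D_u<0$, give $(w,u)$ probability $Q(u,w)|D_u|/n$.
- Set aside probability $\kappa_u(D_u)_+/n$ for outcome $u$ in the first chain, and $\kappa_u(D_u)_-/n$ in the second. Pair these two measures with each other as far as their total masses allow. Pair the excess with a decline in the other chain.

This uses less than $0.2/n$ of either chain's probability at any location. Since $\lambda-\lambda'=-DA$, the unused probabilities of the two chains agree at every location. They therefore also agree on declining, where at least one chain has used nothing. So they are nonnegative, and we pair them identically.

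The drop-off rule agrees with probability $\bar s$. In that case a pair of the first kind changes $\|D\|_h$ by at most $h_w-h_u$. A pair of the second kind lowers it by $2$ if it consists of two locations, and such pairs have total probability at least $\kappa(k-k_0)/n$. The pairs with one decline have total probability at most $\kappa k/n$ and raise it by at most $1/40$. The expected change is at most
$$\frac{\bar s\kappa}n\Big(-2k_0-2(k-k_0)+\frac k{40}\Big)\le-\frac{\kappa k}n,$$
which proves (b). ∎

The next lemma says that the network never concentrates too much noise at one location. It is the reason for the dam and for the width of the river. Its proof is deferred to Appendix B.

**Lemma 4.** *For every $u$, we have $\ \frac1n\sum_{j\ge0}\sum_vP^j(v,u)^2=O(B_u^2B^{-1}\ln n)$.*

**Lemma 5.** *Let $t_1=\lceil100\rho n\ln n\rceil$. From any initial state, with probability at least $1-n^{-17}$, the state $Y_t$ lies in the window for all $t\in[t_1,2t_1]$.*

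*Proof.* Let $M_{t+1}=Y_{t+1}-Y_t-f(Y_t)$. Define $Z_0=0$ and $Z_{t+1}=Z_tG+M_{t+1}$. The coordinates of $Z_t$ sum to zero.

Fix $u$ and put $a_j=\|P^j(\cdot,u)\|_2$. We have
$$G^i=P^i+\sum_{j<i}G^{i-1-j}(G-P)P^j.$$
In column $u$ of the $j$-th summand, every entry is at most $\kappa n^{-2}\sum_vP^j(v,u)\le\kappa n^{-3/2}a_j$. Thus $\|G^i(\cdot,u)\|_2\le a_i+\frac\kappa n\sum_{j<i}a_j$. By Cauchy–Schwarz and Lemma 4,
$$\frac1n\sum_{i<2t_1}\|G^i(\cdot,u)\|_2^2\le\Big(1+\frac{2\kappa t_1}n\Big)^2\frac1n\sum_ja_j^2=O(B_u^2B^{-1}\ln^3n).\tag{9}$$

For fixed $t\le2t_1$, the variable $Z_t(u)=\sum_{j\le t}(M_jG^{t-j})(u)$ is a sum of martingale differences bounded by $2$. Writing $g=G^{t-j}(\cdot,u)$, the $j$-th conditional variance is at most
$$\frac{1.1}{n^2}\sum_{w,v}(g_v-g_w)^2\le\frac{2.2}n\|g\|_2^2.$$
Freedman's inequality and (9) give $\Pr[|Z_t(u)|>B_u/2]\le2\exp(-\Omega(B/\ln^3n))$, where the implied constant does not depend on $C_1$. For large $C_1$ this is at most $n^{-20}$. Since $2t_1\le n^2$ for large $n$, with probability at least $1-n^{-17}$ we have $|Z_t(u)|\le B_u/2$ for all $u$ and all $t\le2t_1$.

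On that event, apply Lemma 3(a) to the identity $Y_{t+1}-Z_{t+1}=Y_t+f(Y_t)-Z_tG$. Since $\|Y_0\|_h\le n^2$ and $\beta^{t_1}\le n^{-20}$, we get $\|Y_t-Z_t\|_h\le1$ throughout $[t_1,2t_1]$. So $Y_t$ lies in the window at those times. ∎

*Proof of Theorem 3.* Run two copies of the chain from arbitrary states. From round $t_1$ on, use the coupling of Lemma 3(b) whenever both copies are in the window. By Lemmas 3 and 5, they differ at round $2t_1$ with probability at most $2n^{-17}+2n^2\beta^{t_1}<1/4$. Hence a limiting distribution exists, and $\tau\le2t_1=O(n\ell\ln^5n)$.

Rivers contain at most a fraction $2/\sqrt\ell$ of the locations. In the window, a request is therefore lost with probability at most
$$3\kappa B\cdot\frac2{\sqrt\ell}=\frac{\ell^{-3/2}}{4000}.$$
By Lemma 5, $\pi$ puts mass at most $n^{-17}$ outside the window. Thus $\mathrm{loss}(\sigma)\le\ell^{-3/2}\le\varepsilon$. ∎

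### 4.4 Centralized Dispatching

The obstruction in Theorem 1 is a lack of information. It disappears if the policy may read the whole state, even though drivers must still come from $\overline{\mathcal N}(o)$.

**Theorem 4.** *For sufficiently large $n$ there are a capacity $c=\Theta(\ln^2n)$ and a policy $\sigma$ such that, with $m=cn/2$ drivers and uniform requests, $\mathrm{loss}(\sigma)\le n^{-10}$ and $\tau(\sigma)=O(n\ln^3n)$.*

The idea is to make every driver equally likely to be dispatched. We give the proof in Appendix B.

## 5 Conclusions & Future Research

Under uniform requests on the torus, take the target loss $\varepsilon=n^{-a}$ with $0<a\le1/11$. We have shown that the best mixing time over all fleet sizes, capacities and local policies of a fixed radius is $n^{1+2a/3}$, up to polylogarithmic factors.

Three questions remain. The construction works for $a\le3/4$, but we have proved the lower bound only for $a\le1/11$. We do not know whether the exponent $2/3$ can be attained with polylogarithmic capacity. We also do not know the exponent when the pickup rule is told the destination.

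## Appendix A. Standard Tools

**Mixing [13, Chapters 4 and 5].** The function $d(t)$ is nonincreasing, and $d(k\tau)\le2^{-k}$. Suppose that the laws after $t$ rounds from any two states are within total variation distance $1/4$. Then the chain has a limiting distribution and $\tau\le t$.

**Path coupling [4].** Give $\Omega$ the metric of a connected graph of diameter $D$. Suppose that the successors of any two adjacent states can be coupled at expected distance at most $\beta<1$. Then $d(t)\le D\beta^t$.

**Mecke identity [12, Theorem 4.1].** For a Poisson process $\Pi$ with intensity $\mu$ and an integrable function $g$,
$$\mathbb E\sum_{p\in\Pi}g(p,\Pi)=\int\mathbb E\,g(p,\Pi\cup\{p\})\,\mu(dp).$$

**Freedman's inequality [9].** Consider martingale differences bounded by $b$ in absolute value, whose conditional variances sum to at most $v$. Their sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2ab/3))$.

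## Appendix B. Deferred Proofs

**Proof of Lemma 4.** We first pass to continuous time. Put $\theta=\bar s/n$. The matrix $I+A$ is nonnegative, and
$$P^j=\mathbb E(I+A)^{\mathrm{Bin}(j,\theta)},\qquad e^{j\theta A}=\mathbb E(I+A)^{\mathrm{Poi}(j\theta)}.$$
For $0\le i\le j$, Stirling's formula gives
$$\frac{\Pr[\mathrm{Bin}(j,\theta)=i]}{\Pr[\mathrm{Poi}(j\theta)=i]}=\frac{\Pr[\mathrm{Poi}(j-j\theta)=j-i]}{\Pr[\mathrm{Poi}(j)=j]}=O(1).$$
Also $e^{tA}\ge e^{-t}I$ entrywise. Hence $P^j\le O(1)\,e^{tA}$ entrywise for $t\in[j\theta,(j+1)\theta]$. The quantity in the lemma is therefore at most $O(B)\,I_u$, where
$$I_u=\int_0^\infty\sum_vp_t(v,u)^2\,dt,\qquad p_t=e^{tA/q}.$$
It suffices to show that $I_u\le\ell^2$ on dams and $I_u=O(\ln\ell)$ elsewhere.

The kernel $p_t$ describes the walk with step rates $1$, or $1/\ell$ on dams, killed at rate $\nu=1/(240\ell)$ in rivers. The walk never leaves its strip, so we fix one strip. Put $\phi(t)=(1+t)^{-1/2}+\ell^{-1/2}$, and note that
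$$\int_0^\infty\phi(t)^2e^{-\nu t}\,dt=O(\ln\ell).\tag{10}$$
The point probabilities of $\mathrm{Poi}(t)$ modulo $L$ are $O(\phi(t))$, by unimodality and $L\ge\ell$. The same bound holds for the reflecting walk on $\lceil\sqrt\ell\rceil$ sites, by its cosine expansion.

*Sources in the same region.* Let $u$ lie in the plain or the river, and let $v$ range over the same region. The two coordinates move independently there, so $p_t(v,u)=O(\phi(t)^2)$.

Moreover, $\sum_vp_t(v,u)=O(e^{-\nu t})$. In the river, this holds because the walk without killing is doubly stochastic. In the plain, the sum is at most $\Pr[\mathrm{Poi}(t)\le2\ell]\le e^{2-t/(2\ell)}$. By (10), these sources contribute $O(\ln\ell)$ to $I_u$. This settles the case of the plain.

*The dam.* Let $v$ lie in the plain or the dam, and let $\chi(v,w)$ be the probability that the walk from $v$ visits the dam site $w$. Then $\sum_w\chi(v,w)=1$. By vertical translation invariance, $\sum_v\chi(v,w)\le2\ell$.

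The function $t\mapsto p_t(v,w)$ is the convolution of $e^{-t/\ell}$ with the law of the entrance time to $w$, which has mass $\chi(v,w)$. Young's inequality gives
$$\|p_\cdot(v,w)\|_{L^2}\le\chi(v,w)\sqrt{\ell/2}.\tag{11}$$
Squaring and summing over $v$ gives $I_w\le\ell^2$.

*The river, from sources upstream.* Let $u$ lie in the river and $v$ in the plain or the dam. For a dam site $w$, let $w^+$ be its eastern neighbor, and put $g_w=\int_0^\infty p_t(w^+,u)\,dt$. Decomposing at the exit from the dam,
$$p_\cdot(v,u)=\frac1\ell\sum_wp_\cdot(v,w)*p_\cdot(w^+,u).$$
By (11) and the inequalities of Young and Jensen,
$$\sum_v\|p_\cdot(v,u)\|_{L^2}^2\le\frac1{2\ell}\sum_v\Big(\sum_w\chi(v,w)g_w\Big)^2\le\sum_wg_w^2.$$

Let $j$ be the vertical offset from $w$ to $u$, and put $\mu_t(j)=\Pr[\mathrm{Poi}(t)\equiv j\bmod L]$. Then $p_t(w^+,u)=O(\phi(t)e^{-\nu t}\mu_t(j))$. By Cauchy–Schwarz,
$$g_w^2\le O(1)\int_0^\infty\phi(t)^2e^{-\nu t}\mu_t(j)\,dt\cdot\int_0^\infty e^{-\nu t}\mu_t(j)\,dt .$$
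The last integral equals $\sum_{i\ge0,\ i\equiv j}(1+\nu)^{-i-1}$, which is $O(1)$ because $\nu L\ge1/240$. As $w$ ranges over the dam, $j$ takes each residue once. So (10) gives $\sum_wg_w^2=O(\ln\ell)$. ∎

**Proof of Theorem 4.** Let $\rho=\lceil C_2\ln^2n\rceil$ for a large constant $C_2$, and put $c=2\rho$ and $m=\rho n$.

*An urn chain.* Let $\mathcal E$ be the chain that picks a uniform driver and a uniform destination, and moves the driver unless the destination is full. By detailed balance, its stationary law $\mu$ is that of $m$ independent uniform drivers, conditioned on the capacities.

Consider two states that differ in the position of one driver. Use the same driver and the same destination in both. After the move, the two count vectors still differ in the position of at most one driver. They coincide if the exceptional driver was picked and the destination was full in neither state, and at least $n/2-1\ge n/3$ destinations qualify. Path coupling gives $d_{\mathcal E}(t)\le me^{-t/(3m)}$. This is at most $n^{-18}$ at $t_2=\lceil60m\ln n\rceil$.

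*The policy.* Let $\mathcal L$ be the graph Laplacian of the torus. In state $x$, solve $\mathcal L\varphi=x/\rho-1$. Call $x$ *balanced* if $|\varphi_u-\varphi_o|\le1/4$ on every edge and no location is full.

In a balanced state, serve a request with origin $o$ from its neighbor $u$ with probability $(\varphi_u-\varphi_o)_+$, and from $o$ with the remaining probability. Location $u$ is then used with probability $(1+(\mathcal L\varphi)_u)/n=x_u/m$. In particular, an empty location is never used. No request is lost, and the chain takes one step of $\mathcal E$.

In any other state, select $o$ with probability $x_o/c$ and reject otherwise. The chain then takes one step of $\mathcal E$ with probability $1/2$, and otherwise stays put.

*Most states are balanced.* For an edge $\{u,o\}$, let $g$ be the mean-zero solution of $\mathcal Lg=\mathbf 1_u-\mathbf 1_o$. Then $\varphi_u-\varphi_o=\langle g,x\rangle/\rho$. The oscillation of $g$ is the effective resistance across the edge [6], so $|g|\le1$. Expanding in Fourier modes, with Laplacian eigenvalues $\lambda_k$, gives
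$$\|g\|_2^2\le\frac1n\sum_{k\ne0}\frac1{\lambda_k}=O(\ln n).$$

For independent uniform drivers, $\langle g,x\rangle$ is a sum of $m$ independent centered terms bounded by $1$, with total variance $O(\rho\ln n)$. It exceeds $\rho/4$ in absolute value with probability at most $2\exp(-\Omega(\rho/\ln n))$. A given location receives at least $2\rho$ drivers with probability at most $e^{-\rho/3}$. For large $C_2$, a union bound shows that $\mu$ gives the unbalanced states mass at most $n^{-18}$.

*Mixing and loss.* From any initial state, our chain is a time change $X_t=\mathcal E_{k(t)}$, where $k(t)$ advances in each round with conditional probability at least $1/2$. Except with probability $O(n^{-16})$, we have $k(3t_2)\ge t_2$ and $\mathcal E_j$ is balanced for all $j\in[t_2,4t_2]$.

On that event, $X_t$ is balanced throughout $[3t_2,4t_2]$. During those rounds it coincides with an urn chain started from $X_{3t_2}$. The law of $X_{4t_2}$ is therefore within $O(n^{-16})$ of $\mu$, uniformly in the initial state. It follows that $\tau\le4t_2=O(n\ln^3n)$ and that $\pi$ is within $O(n^{-16})$ of $\mu$. Hence $\mathrm{loss}(\sigma)\le n^{-10}$. ∎
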